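# When low-rank coding of subsampled data is unique and can be learned in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A low-rank matrix can be recovered from few linear measurements if the measurement operator is known. We ask whether a receiver that does not know the operator, and never sees an uncompressed signal, can recover both. Suppose that the operator is injective on matrices of rank at most $r$. We prove that every linear model that exactly reconstructs polynomially many generic compressed samples from codes of rank at most $r$ has recovered the operator and the signals, up to a linear map that preserves rank. Nothing else is assumed about the learned model. We then give a learning algorithm for positive semidefinite $d\times d$ signals with $r$ independent standard Gaussian factors. It recovers, up to an orthogonal change of basis, every operator that satisfies a restricted isometry condition and a back-projection bound. For a Gaussian operator it takes polynomial time with order $rd^{1+\gamma}$ measurements, for any fixed $\gamma>0$, and quasi-polynomial time with the optimal order $rd$. Both bounds allow white Gaussian noise as strong as the signal. The closest earlier guarantee, for $r=1$, needs at least $d(d+1)/2$ measurements and so permits no compression.

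**Index Terms**—Dictionary learning, compressed sensing, low-rank matrices, blind calibration, normal varieties, cumulants

## I. INTRODUCTION

Compressed sensing (CS) recovers a structured signal from far fewer measurements than it has coordinates. Its two main examples are sparse vectors [1], [2] and low-rank matrices [3]. In both, the decoder is given the operator that did the compressing. A brain region at the far end of a fiber tract is given nothing of the kind [4], and neither is the user of an uncalibrated instrument.

Hillar and Sommer [5] called the resulting problem *adaptive compressed sampling* (ACS). They proved that, for sparse vectors, its solution is unique. If the unknown matrix is injective on sparse vectors, then every sparse coding of the same size that reconstructs a suitable set of compressed samples has found that matrix and the original vectors, up to permutation and scaling. In contrast to the earlier theorem of [6], no condition is placed on the learned dictionary. A stable version appears in [7].

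These proofs sort the samples by the supports of their codes and apply Ramsey theory or the pigeonhole principle. They need the number of supports to be finite, and they do not give an efficient way to learn. Here we study both uniqueness and learning for low-rank matrices, whose "supports" (row and column spaces) form a continuum.

Let $\mathbb M$ be the space of real $d_1\times d_2$ matrices, of real symmetric $d\times d$ matrices, or of Hermitian $d\times d$ matrices, and let $m$ be its real dimension. Fix $r\ge1$ below the full rank, and let $\Sigma\subset\mathbb M$ be the set of matrices of rank at most $r$. A signal $X\in\Sigma$ is subsampled as

$$\mathbf y=AX \tag{1}$$

by a linear operator $A:\mathbb M\to\mathbb R^n$. A decoder that knows $A$ can recover every signal precisely when

$$AX_1=AX_2\ \text{ for } X_1,X_2\in\Sigma\quad\Longrightarrow\quad X_1=X_2. \tag{2}$$

For $d\times d$ matrices, order $rd$ random measurements suffice for (2), although $m$ has order $d^2$ [8].

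**Problem 1 (The Low-Rank ACS Problem):** A receiver sees only $AX_1,\dots,AX_N$, where the signals $X_i\in\Sigma$ and the operator $A$ are unknown. Do these data determine $A$ and the signals? Can they be found efficiently?

Some ambiguity is unavoidable. Call an invertible linear map $T$ with $T\Sigma=\Sigma$ a *symmetry*. The operator $AT^{-1}$ and the signals $TX_i$ produce the same data. In the three spaces above, the symmetries are, respectively,

$$X\mapsto PXR\ \text{ or }\ PX^\top R;\qquad X\mapsto\pm PXP^\top;\qquad X\mapsto\pm PXP^*\ \text{ or }\ \pm PX^\top P^*. \tag{3}$$

Here $P,R$ are invertible, and transposition occurs only for square matrices.

Our first result is that there is no other ambiguity. Suppose that $A$ satisfies (2), that there are more than $2nm$ generic signals, and that the receiver finds a linear operator $B$ and codes $Y_i\in\Sigma$ with

$$AX_i=BY_i,\qquad i=1,\dots,N. \tag{4}$$

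Theorem 1 gives a single symmetry $T$ such that

$$A=BT\quad\text{and}\quad Y_i=TX_i,\qquad i=1,\dots,N. \tag{5}$$

Our second result is an algorithm. It applies to positive semidefinite signals with standard Gaussian factors, and to every operator satisfying two quantitative CS conditions (Theorem 2). For Gaussian operators, it runs in polynomial time as soon as $n$ exceeds the optimal order $rd$ by an arbitrarily small fixed power of $d$ (Corollary 1).

The closest previous work is by Chen, Li, Li and Zhang [9]. They learn quadratic transformations of a Gaussian vector in polynomial time, which is the noiseless case $r=1$ of our model. Their measurement matrices must span all symmetric matrices, so $n\ge d(d+1)/2$ and the signals are not compressed. In that regime they handle smoothed instances, which our conditions do not cover. Self-calibration [10] and blind tomography [11] do allow compression, but they take the operator from a known family with few parameters. In homomorphic sensing [12] it comes from a known finite family, and in [13] the operators are known while the signal model is not. We know of no earlier uniqueness theorem or efficient algorithm for low-rank sensing with a compressive operator that is entirely unknown.

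Several of our tools have precedents. Theorem 1 combines the classical theory of normalization with a dimension count of the kind used by Sontag [14]. Barak, Kelner and Steurer [15] used high moments to isolate a dominant component in sparse dictionary learning, with a similar passage from polynomial to quasi-polynomial time. Diagonalizing one matrix against another is Jennrich's method (see [16]), and [17] applies it to derivatives of the cumulant generating function. The new step is to use cumulants to compute tangent spaces of the compressed signal set, and to rebuild the operator from their intersections.

Section II states the results, and Section III discusses them. Sections IV and V prove Theorems 1 and 2. The probabilistic estimates are collected in the Appendix.

## II. THE LOW-RANK ACS THEOREMS

A statement holds for *almost all* $X_1,\dots,X_N\in\Sigma$ if it holds outside a semialgebraic subset of $\Sigma^N$ of smaller dimension. It then holds with probability one for $X_i=U_iW_i^\top$ (respectively $U_iU_i^\top$ or $U_iU_i^*$) whenever the factors, each with $r$ columns, have a joint density.

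**Theorem 1 (The Low-Rank ACS Theorem):** *Fix $n$ and $N>2nm$. Almost all $X_1,\dots,X_N\in\Sigma$ have the following property. If $A:\mathbb M\to\mathbb R^n$ satisfies (2), and a linear map $B:\mathbb M\to\mathbb R^n$ and codes $Y_1,\dots,Y_N\in\Sigma$ satisfy (4), then (5) holds for a map $T$ in the list (3).*

*Remark 1:* One set of signals serves for every $A$. The identity $A=BT$ also shows that every later signal $X\in\Sigma$ has the unique code $TX$.

*Remark 2:* At least $m$ samples are necessary. With fewer, some $X\in\Sigma$ lies outside their span. An operator that agrees with $A$ on this span and annihilates $X$ satisfies (4), but not (5).

Theorem 3 in Section IV extends the identification of $A$ to all normal algebraic signal models, and finds the exact number of measurements needed for a generic operator.

We turn to learning, and let $\mathbb M$ be the real symmetric $d\times d$ matrices. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $A^*$ for the adjoint of $A$. The receiver sees independent copies of

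$$\mathbf y=AX+\boldsymbol\nu,\qquad X=\frac1d\sum_{j=1}^r\mathbf x_j\mathbf x_j^\top. \tag{6}$$

The $\mathbf x_j\in\mathbb R^d$ are independent standard Gaussian vectors. The noise $\boldsymbol\nu$ is independent of them, centered and Gaussian, with unknown covariance at most $I$. It may be zero.

We impose two conditions with a common parameter $\rho$. The first is the restricted isometry property:

$$\big|\,|AY|^2-\|Y\|_F^2\,\big|\le\rho\|Y\|_F^2\quad\text{whenever }\operatorname{rank}Y\le4r. \tag{7}$$

The second says that back-projection, the usual first step of a decoder that knows $A$, is accurate on a typical sample:

$$\Pr\big(\|A^*(\mathbf y-\mathbb E\mathbf y)-X\|\le\rho\big)\ge0.99. \tag{8}$$

**Theorem 2 (Learning the Operator):** *There are an absolute constant $\rho_0>0$ and a randomized algorithm with the following property. Let $r/d\le\rho\le\rho_0$, $n\le d^2$ and $2^{-d}\le\varepsilon<1$, and set*

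$$\tau=\frac{\log(d/\varepsilon)}{\log(1/\rho)}.$$

*Suppose that (7) and (8) hold. Given $d,r,\rho,\varepsilon$ and $d^{O(\tau)}$ samples from (6), the algorithm uses $d^{O(\tau)}$ arithmetic operations. With probability at least $0.9$, it returns an operator $B$ for which some orthogonal matrix $O$ satisfies*

$$|BY-A(OYO^\top)|\le\varepsilon\|Y\|_F\quad\text{for all }Y\in\mathbb M. \tag{9}$$

*Remark 3:* The matrix $O$ cannot be determined, since $X$ and $OXO^\top$ have the same law. For small $\varepsilon$, the operator $B$ inherits a restricted isometry property, so it can be used to decode any signal of rank at most $r$ in the basis given by $O$.

*Remark 4:* Without noise, (8) follows if $r\le c\rho d$ and (7) holds with constant $c\rho/\sqrt r$, for a small absolute $c$ (see the Appendix). For bounded rank and no noise, restricted isometry is therefore the only condition needed on $A$.

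Call $A$ *Gaussian* if its matrix in orthonormal bases has independent $N(0,1/n)$ entries. A coordinate of $AX$ then has mean square about $r/n$.

**Corollary 1:** *There is an absolute constant $C_0$ such that the following holds. Let $\gamma\ge0$ and $C_0rd^{1+\gamma}\le n\le d^2$. Let $A$ be Gaussian, and let the noise in (6) be white with variance at most $r/n$. With probability at least $0.99$ over $A$, Theorem 2 applies with $\rho=\rho_0d^{-\gamma/2}$. Its time and sample size are $(d/\varepsilon)^{O(1/\gamma)}$ if $\gamma>0$, and $d^{O(\log(d/\varepsilon))}$ if $\gamma=0$.*

## III. DISCUSSION

Theorem 1 shows that ignorance of the operator costs no extra measurements. Condition (2) is needed even when $A$ is known, and it remains sufficient, up to symmetry, when $A$ is unknown. Theorem 2 shows that, for Gaussian factors, the operator can also be found efficiently under strong compression. Provably successful learning was raised as an open problem for sparse codes in [5]; Theorem 2 provides it for this low-rank model.

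Three questions remain open. At $n=O(rd)$ our algorithm is only quasi-polynomial, and we do not know whether polynomial time is possible there. Theorem 2 uses the Gaussian law of the factors, whereas Theorem 1 needs only generic signals. Finally, the best sample size in Theorem 1 is known only to lie between $m$ and $2nm+1$.

*Implications for theoretical neuroscience:* A sum of $r$ outer products is a standard representation of $r$ items, each bound to a role [18]. Suppose that such patterns pass through linear wiring that satisfies (2). By Theorem 1, a receiving region that learns to reproduce enough generic inputs from patterns of the same form has recovered the bound structure, up to the maps (3). It needs no description of the wiring and no teaching signal. We do not claim that our algorithm is biologically plausible.

*Implications for applications:* Theorem 1 permits calibration without reference signals. In the Hermitian case, exact expectation values on enough unknown generic low-rank states (unnormalized) determine a measurement device satisfying (2), up to (3). The device need not be tomographically complete. The results also limit what a secret sensing operator can hide. In the setting of Corollary 1 with fixed $\gamma>0$, an eavesdropper learns a reused operator, up to $O$, in polynomial time from the measurements alone.

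## IV. PROOF OF THEOREM 1

Consider first the uncompressed case, in which $A$ is invertible, and suppose that every signal is reconstructed. Then $\Sigma\subseteq A^{-1}B\Sigma$. Since $\Sigma$ spans $\mathbb M$, the linear map $A^{-1}B$ is invertible. It takes the irreducible variety $\Sigma$ to one of the same dimension that contains $\Sigma$, so it is a symmetry.

Under compression, the inverse of $A$ on $A\Sigma$ is nonlinear. It is then not clear why applying $B$ and decoding with $A$ should give a linear map. Normality supplies the reason.

Identify $\mathbb M$ with $\mathbb R^m$. A *normal model* of dimension $s$ is a set $\Sigma=V\cap\mathbb R^m$ such that:

- $V\subseteq\mathbb C^m$ is an irreducible normal algebraic cone of dimension $s$;
- $\Sigma$ is Zariski dense in $V$ and spans $\mathbb R^m$.

Extend real operators complex-linearly. Call $A$ *admissible* if $V\cap\ker A=\{0\}$ and $A$ is injective on a nonempty Zariski open subset of $V$.

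We use three standard facts. For the first two see [19], [20], and for the third see [21].

- **(F1)** If $V\cap\ker A=\{0\}$, then $Z=A(V)$ is a closed variety of dimension $s$, and $A:V\to Z$ is finite. If $A$ is admissible, this map is also birational.
- **(F2)** Let $V$ be normal and $\varphi:V\to Z$ finite and birational. Every dominant morphism $\psi$ from an irreducible normal variety to $Z$ factors as $\psi=\varphi\circ g$ for a unique morphism $g$.
- **(F3)** A semialgebraic set has the same dimension as its complex Zariski closure. In a semialgebraic family, the parameters whose fibers have a given dimension form a semialgebraic set. The dimension of the total space is at most that of the base plus the largest dimension of a fiber.

**Proposition 1:** *Let $\Sigma$ be a normal model of dimension $s$, let $A$ be admissible, and let $B:\mathbb R^m\to\mathbb R^n$ be linear. If the set*

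$$U(A,B)=\{X\in\Sigma:AX\in B\Sigma\}$$

*has dimension $s$, then $A=BT$ for a symmetry $T$.*

*Proof:* By (F3), $U(A,B)$ is Zariski dense in $V$. Hence $Z=A(V)$ lies in the closure of $B(V)$. That closure is irreducible and has dimension at most $s$, so it equals $Z$ by (F1). Thus $B:V\to Z$ is dominant, and (F2) gives a unique morphism $g:V\to V$ with

$$A\circ g=B\quad\text{on }V. \tag{10}$$

The image of $g$ has dimension $s$, so $g$ is dominant.

For $\lambda\ne0$, the morphism $X\mapsto\lambda^{-1}g(\lambda X)$ also satisfies (10), and therefore equals $g$. The coordinates of $g$ are thus elements of degree one in the graded coordinate ring of $V$. In other words, $g$ is the restriction of a linear map, which is unique because $V$ spans $\mathbb C^m$. The same uniqueness argument, applied to $X\mapsto\overline{g(\overline X)}$, shows that this linear map is real.

The set $g(V)$ spans $\mathbb C^m$, so $g$ is invertible. Consequently $g(V)$ is both closed and dense in $V$, which gives $g(V)=V$ and $g\Sigma=\Sigma$. Equation (10) extends by linearity to all of $\mathbb C^m$. Take $T=g^{-1}$. ∎

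Condition (2) concerns only real matrices. The next lemma shows that it controls the complex ones as well.

**Lemma 1:** *The three low-rank models are normal models, and their symmetries are the maps (3). For each of them, every operator satisfying (2) is admissible.*

*Proof:* The variety $V$ consists of the complex matrices, or complex symmetric matrices, of rank at most $r$. In the Hermitian case the relevant conjugation is $M\mapsto M^*$. These varieties are irreducible and normal [22, Ch. 6]. The factorizations at the start of Section II are real polynomial maps whose complexifications cover $V$, so $\Sigma$ is dense in $V$. It clearly spans $\mathbb M$.

A symmetry preserves $V$. For $r\ge2$ it also preserves the singular locus of $V$, which consists of the matrices of rank at most $r-1$. By induction it preserves rank one. Invertible complex linear maps that preserve rank one have the form $PXR$ or $PX^\top R$, and the form $PXP^\top$ in the symmetric case [20], [23]. Those that commute with conjugation are the maps (3).

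Now assume (2), and let $AM=AX$ with $M\in V$ and $X\in\Sigma$. The imaginary part of $M$, taken with respect to $\mathbb M$, lies in $\ker A$ and has rank at most $2r$. By the singular value or spectral decomposition, it is a difference of two elements of $\Sigma$. It therefore vanishes by (2). So $M\in\Sigma$, and (2) gives $M=X$.

Taking $X=0$ shows that $V\cap\ker A=\{0\}$. Moreover, the points of $V$ that are alone in their fiber form a constructible set containing the dense set $\Sigma$. This set contains a nonempty open subset of $V$. ∎

*Proof of Theorem 1:* Let $\mathcal P$ be the set of all pairs $(A,B)$ with $\dim U(A,B)<s$. By (F3), the set

$$\{(A,B,X_1,\dots,X_N):(A,B)\in\mathcal P,\ X_i\in U(A,B)\text{ for all }i\}$$

is semialgebraic, of dimension at most $2nm+N(s-1)<Ns$. Almost all tuples of signals therefore avoid its projection to $\Sigma^N$.

For such a tuple, (4) forces $\dim U(A,B)=s$. Lemma 1 and Proposition 1 give $A=BT$. Then $AX_i=AT^{-1}Y_i$, and (2) yields $Y_i=TX_i$. ∎

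*Example 1:* Normality cannot simply be omitted. Let $\Sigma\subset\mathbb R^4$ be the closure of the set of points $c(1,u,u^3,u^4)$, with $c,u\in\mathbb R$. Put

$$A\mathbf a=(a_1,\ a_2,\ a_4-2a_3),\qquad B\mathbf a=(a_1,\ a_1+a_2,\ a_4+2a_3-2a_2-a_1).$$

The operator $A$ is injective on $\Sigma$. The value of $B$ at parameter $u$ equals the value of $A$ at $u+1$, so $A\Sigma=B\Sigma$. Yet the induced map of $\Sigma$ is nonlinear, because $(u+1)^3$ is not a combination of $1,u,u^3,u^4$.

The argument gives a general theorem. It applies, for example, to tensors of bounded multilinear rank, whose varieties are normal [24].

**Theorem 3 (ACS for Normal Models):** *Let $\Sigma\subseteq\mathbb R^m$ be a normal model of dimension $s$, and let $N>2nm$.*

1. *For almost all signals, every admissible $A$, and every $B$ and $Y_i\in\Sigma$ satisfying (4), there is a symmetry $T$ with $A=BT$.*
2. *If $n>s$, almost every $A$ is admissible.*
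3. *If $n\le s$ and $nm$ exceeds the dimension of the symmetry group, then for almost all operators and signals, some solution of (4) has $A\neq BT$ for every symmetry $T$.*

*Proof:* Part 1 follows from the dimension count above and Proposition 1. Part 2 is the classical fact that a general linear projection of a projective variety, to a projective space of larger dimension than the variety, is finite and birational onto its image [20].

For part 3, almost surely $A$ maps the tangent space of $\Sigma$ at each $X_i$ onto $\mathbb R^n$. By the implicit function theorem, every $B$ near $A$ then satisfies (4) with suitable codes. The operators $AT^{-1}$ form a set of dimension less than $nm$, so they do not fill this neighborhood. ∎

## V. PROOF OF THEOREM 2

Write $\mathbf u\circ\mathbf v=(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)/2$ and $S(\mathbf w)=A^*\mathbf w$. Then

$$\langle\mathbf w,A(\mathbf u\circ\mathbf v)\rangle=\mathbf u^\top S(\mathbf w)\mathbf v,\qquad \|\mathbf u\circ\mathbf v\|_F^2=\tfrac12\big(|\mathbf u|^2|\mathbf v|^2+\langle\mathbf u,\mathbf v\rangle^2\big). \tag{11}$$

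The receiver cannot form $S(\mathbf w)$. However, the cumulants of the data give it the polynomials

$$F_j(\mathbf w)=\operatorname{tr}S(\mathbf w)^j.$$

The proof has three parts. If $S(\mathbf w)$ has one dominant eigenvalue, the Hessian of $F_j$ at $\mathbf w$ reveals a tangent space of the compressed rank-one matrices (Lemma 2). Such a $\mathbf w$ can be made from a single sample (Lemma 3). Finally, $d+1$ of these tangent spaces, together with the values and gradients of $F_j$, determine $A$ (Proposition 2).

We first fix the accuracy. Let $t=\lceil C\tau\rceil$, and note that $\tau\ge1$ and $d\ge1/\rho\ge1/\rho_0$. Call a quantity

- *moderate* if it is at most $d^cc^t$, for an absolute constant $c$ that does not depend on $C$ or $\rho_0$;
- *noticeable* if it is positive and its reciprocal is moderate;
- *negligible* if its size is at most $\rho^t$ times a moderate quantity.

A matrix is *well conditioned* if it has full column rank and all its singular values are moderate and noticeable.

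The algorithm has a bounded number of stages, so one constant $c$ covers every product of moderate quantities that occurs. Choose $\rho_0\le c^{-2}$ and $C\ge2c+2$. Then

$$d^cc^t\rho^t\le d^c\rho^{t/2}\le d^c(\varepsilon/d)^{C/2}\le\varepsilon/d. \tag{12}$$

It thus suffices to obtain (9) with negligible error. Also, every negligible error is small compared with every noticeable quantity that we meet. We decrease $\rho_0$ further whenever $d$ must exceed an absolute constant.

We use standard perturbation bounds [25]. For inputs of moderate norm, a negligible perturbation has a negligible effect on each of the following:

- the projection onto a group of eigenvectors of a symmetric matrix, if a noticeable gap separates their eigenvalues from the rest;
- the powers $\pm\frac12$ of the matrix on that eigenspace, if those eigenvalues are also noticeable;
- the least-squares solution of a well-conditioned linear system.

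Two consequences of (7) will be needed:

$$|AY|\le\sqrt{2d}\,\|Y\|_F\ \text{ for all }Y,\qquad \|A^*AY-Y\|\le\rho\|Y\|_F\ \text{ if }\operatorname{rank}Y\le r. \tag{13}$$

The first follows from the spectral decomposition of $Y$. For the second, take $\|Y\|_F=|\mathbf u|=1$, apply (7) to $Y\pm\mathbf u\mathbf u^\top$, and subtract.

By Lemma 4 in the Appendix, we may assume that the following are known with negligible error: $\mathbb E\mathbf y$, and the values, gradients and Hessians of $F_{t+1}$ and $F_{t+2}$ at all $\mathbf w$ with $|\mathbf w|\le d^2$. From now on, "compute" means "compute with negligible error".

For $k\in\{1,r\}$, call $\mathbf w$ a *$k$-probe* if $|\mathbf w|\le d^2$, exactly $k$ eigenvalues of $S(\mathbf w)$ lie in $[\frac12,2]$, and the others lie in $[-3\rho,3\rho]$. Denote the eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$, and choose corresponding orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_d$. Set

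$$L=\operatorname{Span}\{\mathbf u_a\circ\mathbf u_b:a\le k,\ b\le d\}.$$

This space has dimension $kd-\binom k2$, and its elements have rank at most $2k$. The restriction $A_L$ of $A$ to $L$ is therefore well conditioned.

With $S=S(\mathbf w)$, differentiation gives

$$\frac{\nabla F_{j+1}(\mathbf w)}{j+1}=A(S^j),\qquad H_j:=\frac{\nabla^2F_{j+1}(\mathbf w)}{j+1}=AM_jA^*,\qquad M_jY=\sum_{i=0}^{j-1}S^iYS^{j-1-i}. \tag{14}$$

The operator $M_j$ has the orthogonal eigenvectors $\mathbf u_a\circ\mathbf u_b$, $a\le b$, with eigenvalues

$$\mu_j(a,b)=\sum_{i=0}^{j-1}\lambda_a^i\lambda_b^{j-1-i}=j\int_0^1\big(x\lambda_a+(1-x)\lambda_b\big)^{j-1}dx. \tag{15}$$

**Lemma 2:** *Let $\mathbf w$ be a $k$-probe and $j\in\{t,t+1\}$. The eigenvalues of $M_j$ on $L$ are moderate and noticeable, and $H_j$ differs negligibly from*

$$K_j=A_L\,(M_j|_L)\,A_L^*.$$

*If $k=1$, one can compute $\lambda_1$, the vector $A(\mathbf u_1\circ\mathbf u_1)$, and the projection onto $A(\mathbf u_1\circ\mathbb R^d)$.*

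*Proof:* We always have $|\mu_j(a,b)|\le j2^j$. If $a,b\le k$, then $\mu_j(a,b)\ge2^{-j}$. If $a\le k<b$, then

$$\mu_j(a,b)=\frac{\lambda_a^j-\lambda_b^j}{\lambda_a-\lambda_b}\ge\frac{2^{-j}}6.$$

If $a,b>k$, then $|\mu_j(a,b)|\le j(3\rho)^{j-1}$, which is negligible since $1/\rho\le d$. Thus $M_j$ is negligible on $L^\perp$, and (13) shows that $H_j-K_j$ is negligible.

The matrix $K_j$ has range $A(L)$, and its nonzero eigenvalues are noticeable. The leading $\dim L$ eigenvectors of $H_j$ therefore give the projection onto $A(L)$. For $k=1$, the value $F_{t+1}(\mathbf w)$ differs negligibly from $\lambda_1^{t+1}$, and $A(S^t)$ differs negligibly from $\lambda_1^tA(\mathbf u_1\circ\mathbf u_1)$. These give the other two outputs. ∎

A typical centered sample is an $r$-probe. The next lemma reduces its rank to one, without requiring the degree $t$ to grow with $r$.

**Lemma 3:** *Given an $r$-probe for which $\lambda_1-\lambda_2$ is noticeable, one can find a unit vector $\mathbf w_*$ such that $S(\mathbf w_*)$ has one eigenvalue in $[0.9,1.1]$ and all others in $[-2\rho,2\rho]$.*

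*Proof:* On $A(L)$ we have

$$K_{t+1}K_t^{-1}=A_L\,(M_{t+1}|_L)(M_t|_L)^{-1}A_L^{-1}.$$

Its eigenvectors are the $A(\mathbf u_a\circ\mathbf u_b)$ with $a\le r$ and $a\le b$, and its eigenvalues are $\theta_{ab}=\mu_{t+1}(a,b)/\mu_t(a,b)$. We claim that $\theta_{11}=(1+1/t)\lambda_1$ exceeds all the others by a noticeable amount.

If $a\le r<b$, then $\theta_{ab}=\lambda_a+\lambda_b^t/\mu_t(a,b)$. The last term is negligible, whereas $\theta_{11}\ge\lambda_a+1/(2t)$.

If $a,b\le r$ and $(a,b)\ne(1,1)$, put $\ell(x)=x\lambda_a+(1-x)\lambda_b$, which lies in $[\frac12,2]$. By (15),

$$\theta_{11}-\theta_{ab}=\frac{t+1}t\cdot\frac{\int_0^1(\lambda_1-\ell)\,\ell^{t-1}dx}{\int_0^1\ell^{t-1}dx}\ge4^{-t}\,\frac{\lambda_1-\lambda_2}2.$$

This proves the claim.

The symmetric matrix $K_t^{-1/2}K_{t+1}K_t^{-1/2}$ on $A(L)$ has the same eigenvalues. By Lemma 2 and the claim, we can compute its top eigenvector $\boldsymbol\zeta$, up to sign. The vector $K_t^{1/2}\boldsymbol\zeta$ has noticeable length and is a multiple of $A(\mathbf u_1\circ\mathbf u_1)$. Normalize it, and fix its sign using $\langle\mathbf w,A(\mathbf u_1\circ\mathbf u_1)\rangle=\lambda_1\ge\frac12$.

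The result $\mathbf w_*$ differs negligibly from $A(\mathbf u_1\circ\mathbf u_1)/|A(\mathbf u_1\circ\mathbf u_1)|$. The bounds on the eigenvalues now follow from (7) and (13). ∎

We can now rebuild the operator. The key fact is that two tangent spaces $A(\mathbf v\circ\mathbb R^d)$ and $A(\mathbf v'\circ\mathbb R^d)$ meet exactly in the line through $A(\mathbf v\circ\mathbf v')$.

**Proposition 2:** *Let $\mathbf w_0,\dots,\mathbf w_d$ be $1$-probes, and let $\mathbf v_i$ be a unit top eigenvector of $S(\mathbf w_i)$. Suppose that any $d$ of the $\mathbf v_i$ form a matrix with least singular value at least $d^{-12}$. Then one can compute the operator $Y\mapsto A(OYO^\top)$ for some orthogonal $O$.*

*Proof:* Put $L_i=\mathbf v_i\circ\mathbb R^d$. Lemma 2 supplies the top eigenvalue $\lambda^{(i)}$ of $S(\mathbf w_i)$, the vector $A(\mathbf v_i\circ\mathbf v_i)$, and the projection $\Pi_i$ onto $A(L_i)$. Let $\ell_{ij}$ be the line through $A(\mathbf v_i\circ\mathbf v_j)$. The lines $\ell_{ii}$ are thus known.

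*Step 1: the remaining lines.* Let $i\ne j$. Choose a well-conditioned matrix $P$ that sends $\mathbf v_i,\mathbf v_j$ to the first two standard basis vectors. The map $Y\mapsto PYP^\top$ sends $L_i$ to the matrices supported on the first row and column, and $L_j$ to those supported on the second row and column. These are coordinate subspaces, and they share only the $(1,2)$ coordinate. Hence, for $Y\in L_i$ and $Y'\in L_j$,

$$\operatorname{dist}\big(Y,\ \mathbb R\,\mathbf v_i\circ\mathbf v_j\big)\le(\text{moderate})\cdot\|Y-Y'\|_F.$$

Since $Y-Y'$ has rank at most $4$, condition (7) transfers this inequality to the images under $A$. The spaces $A(L_i)$ and $A(L_j)$ therefore meet in $\ell_{ij}$, and their next principal angle is noticeable. So $\Pi_i+\Pi_j$ has top eigenvalue $2$, with eigenspace $\ell_{ij}$ and a noticeable gap below it. We can thus compute $\ell_{ij}$.

*Step 2: the scales.* Write $\mathbf v_0=\mathbf f_1+\dots+\mathbf f_d$, with $\mathbf f_i=\alpha_i\mathbf v_i$. The hypothesis gives $|\alpha_i|\le d^{12}$. Applied to $\alpha_i\mathbf v_i=\mathbf v_0-\sum_{j\ne i}\alpha_j\mathbf v_j$, it also gives $|\alpha_i|\ge d^{-12}$. The matrix $E$ with columns $\mathbf f_1,\dots,\mathbf f_d$ is therefore well conditioned. By bilinearity,

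$$A(\mathbf v_0\circ\mathbf v_0)=\sum_{j=1}^dA(\mathbf v_0\circ\mathbf f_j),\qquad A(\mathbf v_0\circ\mathbf f_j)=\sum_{i=1}^dA(\mathbf f_i\circ\mathbf f_j). \tag{16}$$

For each $j\in\{0,\dots,d\}$, unit vectors on $\ell_{1j},\dots,\ell_{dj}$ form a well-conditioned basis of $A(L_j)$, by (7) and (11). The first identity in (16) is the decomposition of a known vector in the basis for $j=0$, so we can compute its terms. The second decomposes each of these terms in another of the bases. We obtain all the vectors $A(\mathbf f_i\circ\mathbf f_j)$.

*Step 3: the inner products.* Since $\mathbf f_i$ is a top eigenvector of $S(\mathbf w_i)$, equation (11) gives

$$\langle\mathbf w_i,A(\mathbf f_i\circ\mathbf f_j)\rangle=\lambda^{(i)}\langle\mathbf f_i,\mathbf f_j\rangle.$$

We can therefore compute $G=E^\top E$. The matrix $O=EG^{-1/2}$ is orthogonal, and

$$A(OYO^\top)=\sum_{i,j=1}^d\big(G^{-1/2}YG^{-1/2}\big)_{ij}\,A(\mathbf f_i\circ\mathbf f_j).$$

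Every coefficient of the linear map on the right has been computed. ∎

*Proof of Theorem 2:* Let $\eta=d^{-8}$, and draw independent standard Gaussian vectors $\mathbf g,\mathbf g_0,\dots,\mathbf g_d\in\mathbb R^n$. The algorithm is as follows.

1. Estimate $\mathbb E\mathbf y$, $F_{t+1}$ and $F_{t+2}$ (Lemma 4).
2. Take a fresh sample $\mathbf y$, subtract the estimated mean, and add $\eta\mathbf g$. Call the result $\mathbf w$.
3. Obtain $\mathbf w_*$ from $\mathbf w$ (Lemma 3).
4. Apply Proposition 2 to $\mathbf w_i=\mathbf w_*+\eta\mathbf g_i$, for $i=0,\dots,d$.

Each of the following five events fails with probability at most $0.01$:

- the estimates in step 1 are accurate;
- the fresh sample satisfies the inequality in (8);
- its noise has norm at most $10d$;
- the $r$ nonzero eigenvalues of its signal lie in $[0.9,1.1]$;
- all of $\mathbf g,\mathbf g_0,\dots,\mathbf g_d$ have norm at most $2d$.

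The fourth holds because $r\le\rho_0d$, and the singular values of a standard Gaussian $d\times r$ matrix lie within $\sqrt r+u$ of $\sqrt d$ except with probability $2e^{-\Omega(u^2)}$ [26].

On these events $|\mathbf w|\le d^2$, and (13) gives $\|S(\mathbf w)-X\|\le3\rho$. So $\mathbf w$ is an $r$-probe. By Lemma 5 and Markov's inequality, its top gap is at least $1/(300d^9)$, except with probability $0.01$. Lemma 3 then applies. By Lemma 6, the hypotheses of Proposition 2 hold except with a further probability $0.01$.

The total failure probability is below $0.1$, and (12) gives (9). The estimation and evaluation of the polynomials take $d^{O(t)}=d^{O(\tau)}$ operations. This bound also covers the linear algebra, which is needed only to negligible accuracy. ∎

## APPENDIX: PROBABILISTIC ESTIMATES

We keep the assumptions of Theorem 2 and the notation of Section V.

**Lemma 4:** *With $d^{O(t)}$ samples and operations, and with probability at least $0.99$, one can estimate $\mathbb E\mathbf y$, $F_{t+1}$ and $F_{t+2}$ as follows. The error in the mean is at most $\rho^t$, and so are the errors in the values, gradients and Hessians at every $\mathbf w$ with $|\mathbf w|\le d^2$.*

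*Proof:* For a standard Gaussian $\mathbf x$, the $j$th cumulant of $\mathbf x^\top S\mathbf x$ is $2^{j-1}(j-1)!\operatorname{tr}S^j$. Cumulants add over independent summands, and those of the noise vanish for $j\ge3$. Thus, for $j\ge3$, the $j$th cumulant of $\langle\mathbf w,\mathbf y\rangle$ equals

$$r\,d^{-j}\,2^{j-1}(j-1)!\,F_j(\mathbf w).$$

It suffices to estimate all joint cumulants of order at most $t+2$ to accuracy $d^{-O(t)}$, because $\rho\ge1/d$.

Since $\varepsilon\ge2^{-d}$, we have $t=O(d)$. Also $|\mathbf y|\le\sqrt2\operatorname{tr}X+|\boldsymbol\nu|$, so $(\mathbb E|\mathbf y|^q)^{1/q}=O(dq)$. There are $d^{O(t)}$ monomials of degree at most $t+2$, and each has variance $d^{O(t)}$. By Chebyshev's inequality and a union bound, $d^{O(t)}$ samples estimate all their means to any prescribed accuracy $d^{-O(t)}$.

A cumulant of order $j$ is a sum of at most $j^j$ products of moments of total degree $j$, with coefficients at most $j!$ in size. Passing from moments to cumulants therefore multiplies the error by only $d^{O(t)}$. ∎

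**Lemma 5:** *Let $\mathbf w\in\mathbb R^n$, let $\mathbf g$ be standard Gaussian, and let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $S(\mathbf w+\eta\mathbf g)$. Then $\mathbb E[(\lambda_1-\lambda_2)^{-1}]\le3d/\eta$.*

*Proof:* The function

$$\phi(\mathbf g)=\lambda_1=\max_{|\mathbf u|=1}\langle\mathbf w+\eta\mathbf g,A(\mathbf u\circ\mathbf u)\rangle$$

is convex and $\sqrt2\eta$-Lipschitz. Where it is differentiable, all maximizers give the same vector $A(\mathbf u\circ\mathbf u)$, so $\lambda_1$ is simple by (7). Thus $\lambda_1$ is simple on an open set of full measure. On this set $\phi$ is smooth, and second-order perturbation theory with (11) gives

$$\Delta\phi=2\eta^2\sum_{a>1}\frac{|A(\mathbf u_1\circ\mathbf u_a)|^2}{\lambda_1-\lambda_a}\ge\frac{\eta^2}{2(\lambda_1-\lambda_2)}.$$

The distributional Laplacian of a convex function is a nonnegative measure, so it dominates its restriction to this open set. Gaussian integration by parts now yields

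$$\mathbb E\,\Delta\phi\le\mathbb E\langle\mathbf g,\nabla\phi\rangle\le\sqrt{2n}\,\eta.$$

Combine the two inequalities and use $n\le d^2$. ∎

**Lemma 6:** *Let $\mathbf w_*$ be as in Lemma 3. With probability at least $0.99$, the vectors $\mathbf w_i=\mathbf w_*+\eta\mathbf g_i$, for $i=0,\dots,d$, satisfy the hypotheses of Proposition 2.*

*Proof:* Except with probability $(d+1)e^{-d^2/2}$, all $|\mathbf g_i|\le2d$. Then $\|\eta S(\mathbf g_i)\|\le3d^{3/2}\eta\le\rho$, so every $\mathbf w_i$ is a $1$-probe.

Let $\lambda,\mathbf v$ be the top eigenpair of $S(\mathbf w_*)$. Let $R$ equal $(\lambda I-S(\mathbf w_*))^{-1}$ on $\mathbf v^\perp$, with $R\mathbf v=0$. By first-order perturbation theory, $S(\mathbf w_i)$ has a top eigenvector

$$\mathbf v+\eta\boldsymbol\xi_i+O(d^3\eta^2),\qquad\boldsymbol\xi_i=R\,S(\mathbf g_i)\mathbf v. \tag{17}$$

The $\boldsymbol\xi_i$ are independent centered Gaussian vectors in $\mathbf v^\perp$. For $\mathbf u\perp\mathbf v$, the variance of $\langle\mathbf u,\boldsymbol\xi_i\rangle$ is $|A(\mathbf v\circ R\mathbf u)|^2\ge|\mathbf u|^2/4$.

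Fix a unit vector $\mathbf a$. The Gaussian variable $\langle\mathbf a,\mathbf v+\boldsymbol\xi_i\rangle$ has either standard deviation at least $\frac14$ or mean at least $0.8$ in size. In both cases it lies in $[-d^{-3},d^{-3}]$ with probability $O(d^{-3})$. Apply this with $\mathbf a$ orthogonal to $d-1$ of the other vectors $\mathbf v+\boldsymbol\xi_j$, and take a union bound over the $d(d+1)$ choices.

With probability $1-O(1/d)$, each $\mathbf v+\boldsymbol\xi_i$ is then at distance at least $d^{-3}$ from the span of any $d-1$ others. Any $d$ of these vectors therefore have least singular value at least $d^{-7/2}$. Scaling $\mathbf v^\perp$ by $\eta$ lowers this bound to $\eta d^{-7/2}$. The remainders in (17) change it by $O(d^{7/2}\eta^2)$, which is smaller by a factor $O(1/d)$. Since $\eta=d^{-8}$, the least singular value exceeds $d^{-12}$ after the columns are normalized. ∎

*Proof of Remark 4:* We have $\mathbb EX=(r/d)I$, so without noise

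$$A^*(\mathbf y-\mathbb E\mathbf y)-X=(A^*A-\mathrm{Id})X-\mathbb E\big[(A^*A-\mathrm{Id})X\big]-\frac rdI.$$

Apply the second bound in (13) with constant $c\rho/\sqrt r$. The right side has norm at most $c\rho(\|X\|_F+\mathbb E\|X\|_F)/\sqrt r+c\rho$. Since $\mathbb E\|X\|_F\le2\sqrt r$, Markov's inequality gives (8) for small $c$. ∎

*Proof of Corollary 1:* For large $C_0$, both $\sqrt{rd/n}$ and $r/d\le rd/n$ are arbitrarily small multiples of $\rho$.

The matrix deviation inequality [26, Thm. 9.1.1] bounds the expected supremum of $\big||AY|-\|Y\|_F\big|$ over a set by $O(n^{-1/2})$ times the Gaussian complexity of that set. A standard Gaussian element of $\mathbb M$ has expected spectral norm $O(\sqrt d)$. The matrices of rank at most $4r$ and unit Frobenius norm therefore have complexity $O(\sqrt{rd})$. So (7) holds with probability at least $0.999$.

For (8), condition on a signal $X$ whose $r$ nonzero eigenvalues lie in $[0.9,1.1]$. For large $C_0$ this excludes probability at most $10^{-5}$. Put $Y=X-(r/d)I$ and $\mathbf z=\mathbf y-\mathbb E\mathbf y=AY+\boldsymbol\nu$, where the mean is taken with $A$ fixed. Then $\frac12\le\|Y\|\le2$ and $\|Y\|_F\le2\sqrt r$.

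The restriction of $A$ to $Y^\perp$ is independent of $(AY,\boldsymbol\nu)$. Hence

$$A^*\mathbf z=\frac{\langle AY,\mathbf z\rangle}{\|Y\|_F^2}\,Y+\frac{|\mathbf z|}{\sqrt n}\,\Xi,$$

where $\Xi$ is distributed as the projection onto $Y^\perp$ of a standard Gaussian element of $\mathbb M$. Except with probability $10^{-5}$, the coefficient of $Y$ is $1+O(\sqrt{r/n})$, $|\mathbf z|=O(\sqrt r)$, and $\|\Xi\|=O(\sqrt d)$. In that case

$$\|A^*\mathbf z-X\|=O\big(\sqrt{rd/n}+r/d\big)\le\rho.$$

The joint failure probability over $A$, $X$ and $\boldsymbol\nu$ is at most $2\cdot10^{-5}$. By Markov's inequality, (8) holds for all $A$ outside a set of probability $0.002$. The stated running times follow by substituting $\rho$ into $\tau$. ∎
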